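# Sharp Perturbation Bounds for Bayesian Posteriors: From the Evidence to the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garbuno-Iñigo, Helin, Hoffmann and Hosseini bound the change in a Bayesian posterior by the change in the prior or the likelihood. Their constants contain the inverse square of the evidence, which can be exponentially large in the noise precision. We determine the optimal power of the evidence for $L^p$ perturbations and bounded costs. It is $1/p$ for fixed data, $0$ for data drawn from the model, and $1/(p-1)$ for Gaussian data drawn from a fixed truth. We then identify what replaces the evidence. For a linear inverse problem with forward map $G$, noise level $\sigma$ and arbitrary priors on a convex set, Bayes' rule is globally Lipschitz from $\mathcal W_2$ to expected $\mathcal W_1$. The constant is at most of order $1+\|G\|\mathfrak R/\sigma$, where $\mathfrak R$ is the minimax risk. This order is exact for every linear problem on an ellipsoid and for denoising on every convex body.

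## 1. Introduction

The prior and likelihood of a Bayesian inverse problem are often learned or discretized, so it matters how their errors propagate to the posterior. Let $\mathcal X$ be a separable Banach space. A prior $\mu$, a potential $\Phi$ and data $y$ determine the posterior $\nu=\nu^y$ by

$$
\frac{d\nu}{d\mu}(u)=\frac{\ell(u;y)}{Z(y)},\qquad \ell=e^{-\Phi},\qquad Z(y)=\mu(\ell(\cdot;y)).
$$

The number $Z(y)$ is the *evidence*. A perturbed pair $(\mu_*,\Phi_*)$ determines $\ell_*,Z_*,\nu_*$ in the same way.

Extending Sprungk [15], Garbuno-Iñigo, Helin, Hoffmann and Hosseini [7] compare $\nu$ and $\nu_*$ in the integral probability metric (IPM) $\mathcal D(\cdot,\cdot;c)$ of a cost $c$. Suppose that $\Phi_*=\Phi$, that $\ell(u;y)\le g(y)f(u)$, and that $|\Phi(u;y)-\Phi(v;y)|\le L(u,v;y)c(u,v)$. Their prior perturbation theorem reads

$$
\mathcal D(\nu,\nu_*;c)\lesssim\frac{g\,[Z+g\,\mu(fc(\cdot,0))]}{ZZ_*}\,\mathcal D(\mu,\mu_*;c_y),\tag{1.1}
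$$

where $c_y(u,v)=[1\vee c(u,0)\vee c(v,0)]\,[f(u)\vee f(v)]\,[1\vee L(u,v;y)]\,c(u,v)$. Their likelihood theorem has the same factor $1/(ZZ_*)$. They leave open the question of average stability when the data come from a true parameter $u^\dagger$.

Later bounds for fixed data also depend on the evidence. Wang and Gorodetsky [16] obtain constants that involve only one of the two priors. Cvetković and Lie [3] prove lower bounds showing that sensitivity grows as the evidence decreases. Hosseini and Huang [10] deduce from (1.1) a bound on $\mathcal W_1(\nu,\nu_*)$ by $\mathcal W_2(\mu,\mu_*)$. They also average this bound over $y$, but the resulting constant contains $\mathbb E\exp(2|y|^2/\sigma^2)$, which is infinite under Gaussian noise of variance $\sigma^2$.

That averaging can cancel the evidence is known in filtering. Kara and Yüksel [12] and Demirci and Yüksel [4] use this to prove continuity of filter kernels for bounded test functions or bounded state spaces. Related work treats the stability of expected utilities [9, 17] and signal recovery under a mismatched prior [11]. As far as we know, the optimal constants have not been determined, and no connection with the minimax risk has been made.

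### 1.1. Main Contributions

- **Fixed data.** Theorem 3.1 gives the smallest cost that can replace $c_y$, and it implies (1.1). Theorem 3.3 perturbs the prior and likelihood together. For bounded costs it replaces $1/(ZZ_*)$ by $(Z\vee Z_*)^{-1/p}$, with an optimal exponent.
- **Data from the model.** Theorem 3.5 removes the evidence for general likelihoods and unbounded costs. Its constant is the sub-Gaussian error scale of an arbitrary estimator.
- **Data from a fixed truth.** Theorem 3.7 answers the question of [7] for Gaussian noise and nonlinear forward maps. The bound does not depend on the data dimension and has the optimal power of the evidence.
- **The optimal constant.** Theorem 3.9, our main result, shows that for linear problems and all priors on a convex set,
$$
\mathbb E\,\mathcal W_1(\nu^y,\nu^y_*)\le\Big(1+C\,\frac{\|G\|\,\mathfrak R}{\sigma}\Big)\mathcal W_2(\mu,\mu_*).
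$$
We prove a matching lower bound in three classes of problems. The inequality fails with $\mathcal W_1$ on the right.

### 1.2. Outline

Section 2 fixes notation. Section 3 contains the perturbation theorems and the lower bounds. Section 4 gives examples, two of them from [7].

## 2. Costs, Couplings and IPMs

A *cost* is a symmetric Borel function $c:\mathcal X^2\to[0,\infty)$ that vanishes on the diagonal. Set

$$
\mathcal D(\eta_1,\eta_2;c)=\sup_\psi\ \eta_1(\psi)-\eta_2(\psi),
$$

where $\psi$ ranges over Borel functions that are integrable for both measures and satisfy $|\psi(u)-\psi(v)|\le c(u,v)$. By truncation, bounded $\psi$ suffice.

We write $\mathcal W_p$ for the infimum of $\big\|\,\|u-v\|\,\big\|_{L^p(\pi)}$ over couplings $\pi$. When $c(u,v)=\|u-v\|$, Kantorovich duality gives $\mathcal D=\mathcal W_1$. If $y\mapsto\mathcal D(\nu^y,\nu_*^y;c)$ is not measurable, its integrals are read as upper integrals. Total variation takes values in $[0,1]$. Throughout, $q$ is the conjugate exponent of $p$, and $C,C_1,C_2$ are absolute constants.

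For a standard normal $N$ and $p,s\ge1$ we use

$$
\|N\|_p\le\sqrt p,\qquad\qquad \mathbb Ee^{X^2}\le3\ \Longrightarrow\ \|X\|_s\le\tfrac32\sqrt s.\tag{2.1}
$$

The first bound follows from $\mathbb EN^{2k}\le k^k$. For the second, $\mathbb P(X^2>\log3+t)\le e^{-t}$ gives $\|X^2\|_s\le\log3+s$.

The next estimate describes the effect of normalizing a density in the Matusita distance of order $p$.

**Proposition 2.1.** *Let $\ell,\ell_*$ be positive functions on a probability space $(\Omega,\pi)$, with finite integrals $Z,Z_*$. For $1\le p<\infty$ put $\rho=\ell/Z$, $\rho_*=\ell_*/Z_*$ and $H_p=p\|\ell^{1/p}-\ell_*^{1/p}\|_{L^p(\pi)}$. Then*

$$
\pi\big(\rho\,(1-\rho_*/\rho)_+^p\big)\ \vee\ \pi\big(\rho_*(1-\rho/\rho_*)_+^p\big)\le\frac{(2H_p)^p}{Z\vee Z_*}.
$$

*Proof.* Since $1-t\le p(1-t^{1/p})$ on $[0,1]$, both integrals are at most $p^p\|\rho^{1/p}-\rho_*^{1/p}\|_p^p$. In any normed space the triangle inequality gives the Massera–Schäffer bound

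$$
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|\vee\|b\|}.
$$

Apply it in $L^p(\pi)$ to $a=\ell^{1/p}$ and $b=\ell_*^{1/p}$. ∎

## 3. Sharp Perturbation Theory for Posterior Measures

Let $\pi$ be any coupling of $\mu$ and $\mu_*$. We regard $\ell=\ell(u;y)$ and $\ell_*=\ell_*(v;y)$ as functions of the pair $(u,v)$, and define $\rho,\rho_*,H_p(y)$ as in Proposition 2.1. Then $\nu$ is the first marginal of $\rho\pi$ and $\nu_*$ is the second marginal of $\rho_*\pi$. On the product space, a change of prior has therefore become a change of likelihood.

### 3.1. Assumptions on the Likelihood

The potentials are real-valued and jointly measurable. When $y$ is fixed, we assume $Z(y),Z_*(y)<\infty$. Each of the following conditions is used only where stated.

**Assumption 1.**

(i) *(Statistical model)* For all $u$ and $v$, the functions $\ell(u;\cdot)$ and $\ell_*(v;\cdot)$ are probability densities with respect to a $\sigma$-finite measure $\lambda$. We write $P=Z\lambda$ for the law of the data under the unperturbed model.

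(ii) *(Gaussian noise)* For Borel maps $G,G_*:\mathcal X\to\mathbb R^m$,
$$
\Phi(u;y)=\frac{|y-G(u)|^2}{2\sigma^2},\qquad \Phi_*(v;y)=\frac{|y-G_*(v)|^2}{2\sigma^2}.
$$
Then (i) holds with $\lambda$ a multiple of Lebesgue measure. We put $\varepsilon_p=\|G(u)-G_*(v)\|_{L^p(\pi)}$.

**Assumption 2.** There are a measurable estimator $\hat u(y)\in\mathcal X$ and a number $B>0$ such that the following holds under both joint laws $\ell(u;y)\mu(du)\lambda(dy)$ and $\ell_*(u;y)\mu_*(du)\lambda(dy)$:

(i) *(Sub-Gaussian error)* $\mathbb E\exp\big(c(u,\hat u(y))^2/B^2\big)\le2$; or

(ii) *(Bounded error)* $c(u,\hat u(y))\le B$ almost surely.

For the norm cost and Gaussian priors, Fernique's theorem gives Assumption 2(i) with $\hat u=0$, whatever the likelihood. The estimator may be randomized, because appending an independent random variable to $y$ changes neither the posteriors nor the bounds below.

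### 3.2. Perturbations for Fixed Data

We begin with the best possible form of (1.1). Let $d_\nu(u)=\mathcal D(\delta_u,\nu;c)$, which equals $\nu(c(u,\cdot))$ when $c$ is a metric.

**Theorem 3.1.** *Suppose $\Phi_*=\Phi$ and $d_\nu<\infty$. Define the symmetric function $c^\sharp$ by*

$$
c^\sharp(u,v)=\ell(v)\,c(u,v)+\big(\ell(u)-\ell(v)\big)\,d_\nu(u)\qquad\text{when }\ell(u)\ge\ell(v).
$$

*Then*

$$
\mathcal D(\nu,\nu_*;c)\le Z_*^{-1}\,\mathcal D(\mu,\mu_*;c^\sharp).\tag{3.1}
$$

*Suppose in addition that $\ell$ is continuous and $c$ is a continuous metric. If (3.1) holds for all $\mu_*$ with a continuous cost $\tilde c$ in place of $c^\sharp$, then $\tilde c\ge c^\sharp$ on $\operatorname{supp}\mu\times\mathcal X$.*

**Remark 3.2.** Under the hypotheses of (1.1), we have $\ell(u)-\ell(v)\le\ell(u)L\,c(u,v)$ and $d_\nu(u)\le c(u,0)+\nu(c(\cdot,0))$. Hence $c^\sharp\le g\,[2+\nu(c(\cdot,0))]\,c_y$, and (1.1) follows with numerator $g[2Z+g\mu(fc(\cdot,0))]$. The statement in [7] has $Z$ in place of $2Z$. Its proof bounds a sum by a maximum, and the factor $2$ repairs that step.

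*Proof.* For a test function $\psi$ put $F=(\psi-\nu(\psi))\ell$. Then $\mu_*(F)-\mu(F)=Z_*[\nu_*(\psi)-\nu(\psi)]$, and

$$
F(u)-F(v)=\ell(v)[\psi(u)-\psi(v)]+[\ell(u)-\ell(v)]\,[\psi(u)-\nu(\psi)].
$$

Thus $|F(u)-F(v)|\le c^\sharp(u,v)$, which proves (3.1). If $c$ is a metric and $\ell(u)\ge\ell(v)$, then $\psi=-c(u,\cdot)$ gives equality.

Now fix $a\in\operatorname{supp}\mu$ and $b\in\mathcal X$, and take the continuous $F$ that gives equality for this pair. For a ball $U$ centered at $a$, let $\mu_*=\mu-\mu|_U+\mu(U)\delta_b$. The assumed inequality yields

$$
\Big|\int_U[F(b)-F(u)]\,d\mu(u)\Big|\le\int_U\tilde c(u,b)\,d\mu(u).
$$

Divide by $\mu(U)$ and shrink $U$. ∎

Measuring the perturbation in $L^p$ lowers the power of the evidence further.

**Theorem 3.3.** *For $1\le p<\infty$ and every $z\in\mathcal X$,*

$$
\mathcal D(\nu,\nu_*;c)\le\frac{\|(\ell\vee\ell_*)^{1/p}c\|_{L^p(\pi)}+2H_p\big(\|c(\cdot,z)\|_{L^q(\nu)}+\|c(\cdot,z)\|_{L^q(\nu_*)}\big)}{(Z\vee Z_*)^{1/p}}.
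$$

*Proof.* Normalize a test function by $\psi(z)=0$. In the identity $\nu(\psi)-\nu_*(\psi)=\pi(\psi(u)\rho-\psi(v)\rho_*)$, separate the common part $\rho\wedge\rho_*$ of the two densities. This gives

$$
\mathcal D(\nu,\nu_*;c)\le\underbrace{\pi\big(c(u,v)\,(\rho\wedge\rho_*)\big)}_{T_0}+\underbrace{\pi\big(c(u,z)(\rho-\rho_*)_+\big)}_{T_1}+\underbrace{\pi\big(c(v,z)(\rho_*-\rho)_+\big)}_{T_2}.\tag{3.2}
$$

The measure $(\rho\wedge\rho_*)\pi$ has mass at most one and density at most $(\ell\vee\ell_*)/(Z\vee Z_*)$. Hölder's inequality therefore bounds $T_0$ by the first term. For $T_1$ and $T_2$, apply Hölder's inequality under $\rho\pi$ and $\rho_*\pi$ respectively, followed by Proposition 2.1. ∎

**Remark 3.4.** If $\mu=\mu_*$ and $\Phi,\Phi_*\ge0$, the diagonal coupling gives $H_p\le\|\Phi-\Phi_*\|_{L^p(\mu)}$.

For Gaussian noise, $H_p\le\sqrt p\,\varepsilon_p/\sigma$, because $x\mapsto p\,e^{-|x|^2/(2p)}$ is $\sqrt p$-Lipschitz. Suppose $G=G_*$ is $L$-Lipschitz and the priors are supported on a set of diameter $D$. Then

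$$
\mathcal W_1(\nu,\nu_*)\le(Z\vee Z_*)^{-1/p}\big(1+4\sqrt p\,LD/\sigma\big)\mathcal W_p(\mu,\mu_*).
$$

For priors with only second moments, use $\|\cdot\|_{L^2(\nu)}\le Z^{-1/2}\|\cdot\|_{L^2(\mu)}$. This replaces the factor $(ZZ_*)^{-1}$ in [10] by $(ZZ_*)^{-1/2}$.

The exponent $1/p$ is optimal, even if arbitrary powers of $1/\sigma$ are allowed. Take $G=\mathrm{id}$ on $[0,1]$, $y=0$, $w=e^{-1/(2\sigma^2)}$, $\mu=w\delta_0+(1-w)\delta_1$ and $\mu_*=\delta_1$. Then $Z,Z_*\in[w,2w]$ and $\mathcal W_p(\mu,\mu_*)=w^{1/p}$, while $\mathcal W_1(\nu,\nu_*)\ge1/2$.

### 3.3. Perturbations for Data Drawn from the Model

We abbreviate $\mathcal D_y=\mathcal D(\nu^y,\nu^y_*;c)$. Define $\chi(t)=\sqrt{1+t_+}-1$ and

$$
J=\ell(u;y)\,\pi(du,dv)\,\lambda(dy),\qquad h_p=\|H_p\|_{L^p(\lambda)},\qquad k_r=\big\|\chi\big(\Phi_*(v;y)-\Phi(u;y)\big)\big\|_{L^r(J)}.
$$

The difficulty is that Assumption 2 controls $\nu_*^y$ only for data from the perturbed model, whereas we average under $P$.

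**Theorem 3.5.** *Let Assumption 1(i) hold.*

(a) *Under Assumption 2(i), if $1\le r<p<\infty$ and $1/s=1/r-1/p$, then*
$$
\|\mathcal D_y\|_{L^r(P)}\le\|c\|_{L^r(\pi)}+B\,(8\sqrt s\,h_p+k_r).
$$

(b) *Under Assumption 2(ii), $\|\mathcal D_y\|_{L^p(P)}\le\|c\|_{L^p(\pi)}+4Bh_p$ for $1\le p<\infty$.*

*Proof.* Use (3.2) with $z=\hat u(y)$, and write $E=c(u,\hat u(y))$ and $E_*=c(v,\hat u(y))$. Besides $J=P(dy)\,\rho\,d\pi$, consider the probability measures

$$
J_*=\ell_*\,d\pi\,d\lambda,\qquad M=P(dy)\,\rho_*\,d\pi=(Z/Z_*)\,J_*.
$$

Integrating Proposition 2.1 against $P=Z\lambda$ cancels the evidence:

$$
\|(1-\rho_*/\rho)_+\|_{L^p(J)}\le2h_p,\qquad\|(1-\rho/\rho_*)_+\|_{L^p(M)}\le2h_p.\tag{3.3}
$$

Jensen's inequality, applied conditionally on $y$, gives for every $r\ge1$

$$
\begin{aligned}
\|T_0\|_{L^r(P)}&\le\|c\|_{L^r(\pi)},\\
\|T_1\|_{L^r(P)}&\le\|E\,(1-\rho_*/\rho)_+\|_{L^r(J)},\\
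\|T_2\|_{L^r(P)}&\le\|E_*(1-\rho/\rho_*)_+\|_{L^r(M)}.
\end{aligned}
$$

Since $M\ll J_*$, these bounds and (3.3) prove (b). In case (a), Hölder's inequality, (2.1) and (3.3) give $\|T_1\|_{L^r(P)}\le3B\sqrt s\,h_p$.

To bound $T_2$, put

$$
\Lambda=\sqrt{\log_+(Z/Z_*)},\qquad X=(E_*/B-\Lambda)_+.
$$

Since $X^2\le(E_*^2/B^2-\Lambda^2)_+$, we have $e^{X^2}\le1+(Z_*/Z)e^{E_*^2/B^2}$. Therefore

$$
M(e^{X^2})\le1+J_*(e^{E_*^2/B^2})\le3.
$$

Moreover $E_*\le B[X+1+\chi(\log(Z/Z_*))]$. We treat $X+1$ by Hölder's inequality, (2.1) and (3.3). For the last summand we use $(1-\rho/\rho_*)_+\le1$. This yields

$$
\|T_2\|_{L^r(P)}\le5B\sqrt s\,h_p+B\,\|\chi(\log(Z/Z_*))\|_{L^r(P)}.
$$

The function $x\mapsto\chi(-\log x)$ is convex on $(0,\infty)$. Indeed, its derivative $-1/(2x\sqrt{1-\log x})$ is negative and increasing on $(0,1)$, and the function vanishes for $x\ge1$. Since $Z_*/Z=\pi(\rho\,e^{-(\Phi_*-\Phi)})$, Jensen's inequality gives

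$$
\chi(\log(Z/Z_*))\le\pi\big(\rho\,\chi(\Phi_*-\Phi)\big).
$$

The right side has $L^r(P)$ norm at most $k_r$. Adding the three bounds proves (a). ∎

**Corollary 3.6.** *Under Assumptions 1(i) and 2(i),*

$$
\mathbb E_P\mathcal D_y\le\pi(c)+24B\Big(\int\mathrm{KL}\big(\ell(u;\cdot)\,\|\,\ell_*(v;\cdot)\big)\,d\pi\Big)^{1/2}.
$$

*For Gaussian noise, parts (a) and (b) of Theorem 3.5 give, respectively,*

$$
\|\mathcal D_y\|_{L^r(P)}\le\|c\|_{L^r(\pi)}+10\sqrt{ps}\,B\varepsilon_p/\sigma,\tag{3.4}
$$
$$
\|\mathcal D_y\|_{L^p(P)}\le\|c\|_{L^p(\pi)}+4\sqrt p\,B\varepsilon_p/\sigma.\tag{3.5}
$$

*Proof.* Let $I$ be the integrated divergence. The usual comparison of Hellinger distance and KL divergence gives $h_2\le2\sqrt I$. Differentiation shows that $\chi(t)^2\le t-1+e^{-t}$, so $k_1\le k_2\le\sqrt I$. Now take $r=1$ and $p=s=2$.

For Gaussian noise put $\Delta=|G(u)-G_*(v)|/\sigma$, and move the mean linearly from $G(u)$ to $G_*(v)$. Along this path, the derivative of $p\,\ell^{1/p}$ has $L^p(\lambda)$ norm $\Delta\|N\|_p$. Hence $h_p\le\sqrt p\,\varepsilon_p/\sigma$.

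Under $J$, conditionally on $(u,v)$, the difference $\Phi_*-\Phi$ has the law of $\Delta^2/2+\Delta N$. Since $\chi(\Delta^2/2+\Delta N)\le\Delta(1+|N|)$, we get $k_r\le2\sqrt p\,\varepsilon_p/\sigma$. ∎

### 3.4. Perturbations for Data Drawn from a Fixed Truth

Let $Q=\mathsf N(y^\dagger,\sigma^2I)$. The frequentist setting is $y^\dagger=G(u^\dagger)$, but any $y^\dagger\in\mathbb R^m$ is allowed. Write $Z^\dagger=Z(y^\dagger)\in(0,1]$ for the evidence of the *noise-free* data.

**Theorem 3.7.** *Let the noise be Gaussian. Under Assumption 2(ii), for $1<p<\infty$,*

$$
\mathbb E_Q\mathcal D_y\le(Z^\dagger)^{-1/(p-1)}\Big(\|c\|_{L^p(\pi)}+4\sqrt p\,B\varepsilon_p/\sigma\Big).\tag{3.6}
$$

*Under Assumption 2(i), with $r=2+\log(1/Z^\dagger)$,*

$$
\mathbb E_Q\mathcal D_y\le e\Big(\|c\|_{L^r(\pi)}+20\,rB\varepsilon_{2r}/\sigma\Big).\tag{3.7}
$$

*Proof.* We may take $\sigma=1$ and $y^\dagger=0$. Let $\nu^\dagger$ be the posterior at $y^\dagger$, and let $b=\nu^\dagger(G)$. As in the evidence bounds of posterior contraction theory [8], Jensen's inequality gives

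$$
\frac{dP}{dQ}(y)=Z^\dagger\nu^\dagger\big(e^{\langle y,G\rangle}\big)\ge Z^\dagger e^{\langle y,b\rangle},\qquad\frac1{Z^\dagger}=\nu^\dagger\big(e^{|G|^2/2}\big)\ge e^{|b|^2/2}.
$$

For $t>0$ it follows that

$$
\mathbb E_P\Big(\frac{dQ}{dP}\Big)^{1+t}=\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^{-t}\le(Z^\dagger)^{-t}e^{t^2|b|^2/2}\le(Z^\dagger)^{-t(1+t)}.
$$

For any $r>1$, Hölder's inequality with $t=1/(r-1)$ now yields

$$
\mathbb E_Q\mathcal D_y\le(Z^\dagger)^{-1/(r-1)}\|\mathcal D_y\|_{L^r(P)}.
$$

Combine this with (3.5) for $r=p$, or with (3.4) for $p=s=2r$. ∎

**Proposition 3.8.** *The exponent $1/(p-1)$ in (3.6) cannot be lowered. For $p=1$, no locally bounded function of $Z^\dagger\in(0,1]$ can replace the prefactor.*

*Proof.* Take $\mathcal X=\mathbb R$, $G=G_*=\mathrm{id}$, $\sigma=B=1$, $y^\dagger=0$ and $c=1\wedge|u-v|$. For $b\ge2$ and $x>0$, let

$$
w=e^{-(x+b)^2/2},\qquad\mu=(1-w)\delta_{-b}+w\delta_x,\qquad\mu_*=\delta_{-b}.
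$$

Then $Z^\dagger e^{b^2/2}\in[1/2,2]$. For $y\ge x$ we have $\mathcal D_y=\nu^y(\{x\})\ge1/2$, so $\mathbb E_Q\mathcal D_y\ge e^{-(x+1)^2/2}/6$. The bracket in (3.6) is at most $5\sqrt p\,(x+b)w^{1/p}$. The ratio of the two is thus at least

$$
\frac1{30\sqrt p\,(x+b)}\exp\Big(\frac{(x+b)^2}{2p}-\frac{(x+1)^2}2\Big).
$$

For $x=b/(p-1)$ and $b\to\infty$, this equals $(Z^\dagger)^{-1/(p-1)+o(1)}$. For $p=1$, $b=2$ and $x\to\infty$, it diverges. ∎

### 3.5. The Optimal Lipschitz Constant

Let the noise be Gaussian, and let $G=G_*$ be bounded and linear. Fix a closed convex set $K\subset\mathcal X$ with at least two points. Its minimax risk is

$$
\mathfrak R=\inf_{\hat u}\ \sup_{u\in K}\ \mathbb E\|\hat u(Gu+\sigma\xi)-u\|,\qquad\xi\sim\mathsf N(0,I_m).
$$

Let $\mathfrak C_p$ be the smallest constant such that, for all priors $\mu,\mu_*$ on $K$,

$$
\mathbb E_P\,\mathcal W_1(\nu^y,\nu_*^y)\le\mathfrak C_p\,\mathcal W_p(\mu,\mu_*).
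$$

**Theorem 3.9.** *Let $1<p\le\infty$ and $\mathfrak R<\infty$.*

(a) *We always have $\mathfrak C_p\le1+C\sqrt q\,\|G\|\mathfrak R/\sigma$.*

(b) *Let $\mathcal X=\mathbb R^d$ with the Euclidean norm. Then $\mathfrak C_p\ge C^{-1}(1+\|G\|\mathfrak R/\sigma)$ in each of these cases:*

1. *$K=\{u:\langle Au,u\rangle\le1\}$ with $A\succ0$, and $G$ is arbitrary;*
2. *$K=\mathbb R^d$ and $G$ is injective;*
3. *$K$ is compact and convex with nonempty interior, and $G=\mathrm{id}$.*

(c) *For $K=\mathbb R$ and $G=\mathrm{id}$, we have $\mathfrak C_p\ge\sqrt q/C$ and $\mathfrak C_1=\infty$.*

The constant $C$ does not depend on $d,m,K,G,\sigma$ or $p$. The proof uses three lemmas. The first combines the majority-vote device of Nemirovski and Yudin [13] with the intersection of confidence sets used in [5].

**Lemma 3.10.** *For every $R>\mathfrak R$ there is a randomized estimator $\tilde u$ such that $\mathbb E\exp(\|\tilde u-u\|^2/(CR)^2)\le2$ for all $u\in K$.*

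*Proof.* Translate so that $0\in K$, and choose $\hat u$ with maximal risk at most $R$. Draw independent standard Gaussian vectors $\xi_2,\xi_3,\dots$. For each $j\ge1$, apply to $(y,\sigma\xi_2,\dots,\sigma\xi_j)$ an orthogonal $j\times j$ matrix whose first column is $j^{-1/2}(1,\dots,1)$. This produces independent vectors

$$
y_{j,1},\dots,y_{j,j}\sim\mathsf N(Gu/\sqrt j,\sigma^2I).
$$

By convexity $u/\sqrt j\in K$. So each $u_{j,i}=\sqrt j\,\hat u(y_{j,i})$ lies within $4R\sqrt j$ of $u$ with probability at least $3/4$.

Let $\kappa$ be the least $k$ such that, for every $j\ge k$, more than half of the $u_{j,i}$ have this property. Hoeffding's inequality gives

$$
\mathbb P(\kappa>k)\le\sum_{j\ge k}e^{-j/8}\le9e^{-k/8}.
$$

Let $U_j$ be the set of points within $5R\sqrt j$ of more than half of the $u_{j,i}$. Any two majorities intersect, so $\operatorname{diam}U_j\le10R\sqrt j$.

Fix a dense sequence in $\mathcal X$. Let $\hat\kappa$ be the least $k$ for which $\bigcap_{j\ge k}U_j$ contains a member of the sequence, and let $\tilde u$ be the first such member. The ball of radius $R$ about $u$ lies in $\bigcap_{j\ge\kappa}U_j$, so $\hat\kappa\le\kappa$. Hence $u,\tilde u\in U_\kappa$ and $\|\tilde u-u\|^2\le100R^2\kappa$. The tail bound on $\kappa$ finishes the proof. ∎

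For the lower bounds we mix two priors that are far apart but produce similar data, and then translate one of them slightly. Write $P_\alpha$ for the law of the data under a prior $\alpha$, and $p_\alpha$ for its Lebesgue density.

**Lemma 3.11.** *Let $\mathcal X=\mathbb R^d$, $\sigma=1$ and $G\ne0$. Choose a unit vector $x_0$ with $|Gx_0|=\|G\|$, and put $n=Gx_0/\|G\|$. Let $\alpha,\beta$ be finitely supported in the interior of $K$, with supports at distance at least $\vartheta>0$. For $w\in(0,1)$ and $1\le p\le\infty$,*

$$
\mathfrak C_p\ge\frac{\vartheta\|G\|}{4w^{1/p}}\int|\partial_n\log p_\alpha|\ \big[wp_\alpha\wedge(1-w)p_\beta\big]\,dy.\tag{3.8}
$$

*Suppose moreover that $\mathrm{TV}(P_\alpha,P_\beta)\le1/2$, and that $|\langle n,Gu\rangle-z|\le1/4$ on $\operatorname{supp}\alpha$ for some $z\in\mathbb R$. Then $\mathfrak C_p\ge\vartheta\|G\|/320$.*

*Proof.* Let $\mu=w\alpha+(1-w)\beta$, and obtain $\mu_*$ by translating $\alpha$ by $tx_0$. For small $t>0$ this is a prior on $K$, and $\mathcal W_p(\mu,\mu_*)\le w^{1/p}t$.

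Put $a=wp_\alpha$ and $b=(1-w)p_\beta$. For $t<\vartheta/2$, the test function $\operatorname{dist}(\cdot,\operatorname{supp}\beta)\wedge(\vartheta/2)$ gives

$$
\mathcal W_1(\nu^y,\nu_*^y)\ge\frac\vartheta2\left|\frac{a(y)}{a(y)+b(y)}-\frac{a(y-tGx_0)}{a(y-tGx_0)+b(y)}\right|.
$$

Integrate against $(a+b)\,dy$, divide by $w^{1/p}t$, and let $t\to0$. Fatou's lemma yields

$$
\mathfrak C_p\ge\frac{\vartheta\|G\|}{2w^{1/p}}\int|\partial_n\log a|\,\frac{ab}{a+b}\,dy.
$$

Since $ab/(a+b)\ge(a\wedge b)/2$, this implies (3.8).

For the last claim take $w=1/2$. The derivative $\partial_n\log p_\alpha(y)$ is an average of $\langle n,Gu-y\rangle$ over $u\in\operatorname{supp}\alpha$. Its modulus is therefore at least $1/4$ on $V=\{y:|\langle n,y\rangle-z|\ge1/2\}$. The standard normal density is below $2/5$, so $P_\alpha(V)\ge3/5$. Thus $\int_Vp_\alpha\wedge p_\beta\ge1/10$, and (3.8) gives the result. ∎

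The two priors come from a second-moment argument of the kind used for soft covering in information theory. Let $\gamma$ denote the standard Gaussian measure.

**Lemma 3.12.** *A set of $M\ge2$ points in a Euclidean ball of radius $R$ has two disjoint nonempty subsets whose uniform laws $\alpha,\beta$ satisfy*

$$
\mathrm{TV}(\alpha*\gamma,\beta*\gamma)^2\le3(e^{R^2}-1)/M.
$$

*Proof.* Center the ball at zero. The density $f_x=d\mathsf N(x,I)/d\gamma$ satisfies $\|f_x-1\|^2_{L^2(\gamma)}=e^{|x|^2}-1$. Form $k=\lfloor M/2\rfloor\ge M/3$ disjoint pairs $(x_i,x_i')$. For independent uniform signs $\zeta_i$,

$$
\mathbb E\Big\|\frac1k\sum_i\zeta_i(f_{x_i}-f_{x_i'})\Big\|^2_{L^2(\gamma)}\le\frac{4(e^{R^2}-1)}k.
$$

Fix signs that achieve this bound and split each pair according to its sign. The total variation is at most half the $L^2(\gamma)$ norm. ∎

*Proof of Theorem 3.9.*

**Part (a).** By Lemma 3.10, all pairs of priors on $K$ satisfy Assumption 2(i) with $B=CR$. Apply (3.4) with $r=1$ and exponent $p\wedge2$. For every coupling $\pi$ this gives

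$$
\mathbb E_P\mathcal W_1(\nu^y,\nu_*^y)\le\big(1+20\sqrt q\,B\|G\|/\sigma\big)\,\big\|\,\|u-v\|\,\big\|_{L^p(\pi)}.
$$

Take the infimum over $\pi$ and let $R\downarrow\mathfrak R$.

In the remaining parts we rescale so that $\sigma=1$. Dirac priors show that $\mathfrak C_p\ge1$. For (b) it therefore suffices to prove $\mathfrak C_p\ge\|G\|\mathfrak R/C$ when $G\ne0$ and $\mathfrak R>0$.

**Part (b), cases 1 and 2.** Put $A=0$ in case 2. We first find a matrix $S\succeq0$ such that

$$
\mathfrak R^2\le\operatorname{tr}S,\qquad\operatorname{tr}(AS)\le1,\qquad GSG^\top\preceq I.\tag{3.9}
$$

In case 2, least squares shows that $S=(G^\top G)^{-1}$ works. In case 1 we use the classical duality for linear estimators (compare [6]). Let

$$
F(W,\Sigma)=\operatorname{tr}\big[(I-WG)\Sigma(I-WG)^\top\big]+\operatorname{tr}(WW^\top).
$$

The estimator $Wy$ has mean squared error $F(W,uu^\top)$ at $u$. The function $F$ is convex in $W$ and affine in $\Sigma$, and the set $\{\Sigma\succeq0:\operatorname{tr}(A\Sigma)\le1\}$ is compact and convex. By the minimax theorem, some $\Sigma$ in this set satisfies $\mathfrak R^2\le\min_WF(W,\Sigma)$. This minimum equals $\operatorname{tr}S$, where

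$$
S=\Sigma-\Sigma G^\top(I+G\Sigma G^\top)^{-1}G\Sigma.
$$

Since $0\preceq S\preceq\Sigma$ and $GSG^\top=I-(I+G\Sigma G^\top)^{-1}$, (3.9) holds.

Next we build the two priors. Write $S=\sum_j\tau_j^2e_je_j^\top$ with orthonormal $e_j$ and $\tau_1\ge\tau_2\ge\dots\ge0$, and set $\tau_j=0$ for $j>d$. Cover $\{1,\dots,d\}$ by blocks $I_k=\{2^k,\dots,2^{k+1}-1\}$, $0\le k\le k_0$. For a vector $x$ indexed by their union, put $Tx=\sum_{j\le d}\tau_jx_je_j$. Then $TT^\top=S$, so $\|GT\|\le1$.

Fix $\eta\in(0,1/4]$. By the Gilbert–Varshamov bound, $\{\pm\eta\}^{I_k}$ contains at least $2\vee e^{2^k/8}$ points, any two of which differ in at least a quarter of the coordinates. Lemma 3.12 gives laws $\alpha_k,\beta_k$ on disjoint subsets of these points with

$$
\mathrm{TV}(\alpha_k*\gamma,\beta_k*\gamma)^2\le3\eta^22^ke^{-2^k/16}.
$$

Summing square roots over $k$, the product laws $\bar\alpha,\bar\beta$ satisfy $\mathrm{TV}(\bar\alpha*\gamma,\bar\beta*\gamma)\le C_1\eta$.

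Because $GT$ is a contraction, $GTx+\xi$ can be simulated from $x+\xi'$ by applying $GT$ and adding independent Gaussian noise. Hence

$$
\mathrm{TV}(P_{T_\sharp\bar\alpha},P_{T_\sharp\bar\beta})\le C_1\eta.
$$

Also, for $x\in\operatorname{supp}\bar\alpha$ and $x'\in\operatorname{supp}\bar\beta$, monotonicity of $(\tau_j)$ gives

$$
|Tx-Tx'|^2\ge\eta^2\sum_k2^k\tau_{2^{k+1}-1}^2\ge\tfrac12\eta^2\operatorname{tr}S.
$$

Both conclusions remain true if $T$ is replaced by $T\operatorname{diag}(\zeta)$ for a sign vector $\zeta$.

It remains to place the priors inside $K$ and inside a slab. For uniformly random $\zeta$ and fixed $x$ with entries $\pm\eta$, the vector $u=T\operatorname{diag}(\zeta)x$ satisfies $\mathbb E\,uu^\top=\eta^2S$. Let $n$ be as in Lemma 3.11. By (3.9) and Markov's inequality, $u$ belongs to

$$
\mathcal B=\{u:\langle Au,u\rangle\ge1\}\cup\{u:|\langle n,Gu\rangle|>1/4\}
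$$

with probability at most $17\eta^2$. So for some $\zeta$, the images of $\bar\alpha$ and $\bar\beta$ together give $\mathcal B$ mass at most $34\eta^2$.

Choose $\eta$ to be an absolute constant with $C_1\eta+34\eta^2\le1/2$, and let $\alpha,\beta$ be these two images conditioned on $\mathcal B^c$. Then $\mathrm{TV}(P_\alpha,P_\beta)\le1/2$, and Lemma 3.11 with $z=0$ gives

$$
\mathfrak C_p\ge\|G\|\sqrt{\operatorname{tr}S}\,/C\ge\|G\|\mathfrak R/C.\tag{3.10}
$$

**Part (b), case 3.** We use a theorem of Neykov [14, Thm. 2.11]. For a sufficiently large absolute constant $C_2$, let $M^{\rm loc}(\epsilon)$ be the largest size of an $\epsilon/C_2$-separated subset of $K$ contained in a ball of radius $\epsilon$ centered in $K$. Put $\epsilon_*=\sup\{\epsilon:\epsilon^2\le\log M^{\rm loc}(\epsilon)\}$. The theorem states that, for bounded convex $K$, the minimax squared risk equals $\epsilon_*^2\wedge\operatorname{diam}(K)^2$ up to absolute constants. In particular $\mathfrak R\le C\epsilon_*$.

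If $\epsilon_*\le6$, then $\mathfrak C_p\ge1$ suffices. Otherwise, for some $\epsilon\ge\epsilon_*/2>3$ there is such a separated set with at least $e^{\epsilon^2}$ points. Contract it by the factor $1/2$ toward an interior point of $K$. The new set lies in the interior of $K$ and in a ball of radius $\epsilon/2$.

By the pigeonhole principle, at least $e^{\epsilon^2}/(3\epsilon)$ of its points have first coordinate in a common interval of length $1/2$. Lemma 3.12 applied to these points gives $\alpha,\beta$ with

$$
\mathrm{TV}(P_\alpha,P_\beta)^2\le9\epsilon\,e^{-3\epsilon^2/4}\le1/4.
$$

Apply Lemma 3.11 with $x_0$ the first coordinate vector and $\vartheta=\epsilon/(2C_2)$. It gives $\mathfrak C_p\ge\mathfrak R/C$.

**Part (c).** In (3.8) take $\alpha=\delta_0$, $\beta=\delta_\vartheta$ and $w=(1+e^{\vartheta^2/2})^{-1}$. Then $(1-w)p_\beta\ge wp_\alpha$ on $[0,\infty)$, so $\mathfrak C_p\ge\vartheta w^{1/q}/11$. For $p>1$ choose $\vartheta=\sqrt q$, which gives $w^{1/q}\ge1/(2\sqrt e)$. For $p=1$ let $\vartheta\to\infty$. ∎

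## 4. Applications

### 4.1. Linear Inverse Problems

Let $G$ be an injective matrix and let the priors be unrestricted. By Theorem 3.9(a), (3.9) and (3.10),

$$
\mathfrak C_2\asymp\|G\|\,\sqrt{\operatorname{tr}(G^\top G)^{-1}}
$$

at every noise level. For denoising in $\mathbb R^d$, every pair of priors therefore satisfies

$$
\mathbb E_P\mathcal W_1(\nu^y,\nu_*^y)\le C\sqrt d\;\mathcal W_2(\mu,\mu_*)\qquad\text{for all }\sigma>0,
$$

and the order $\sqrt d$ is optimal.

For an ill-posed example, take $G=\operatorname{diag}(j^{-b})$ and $K=\{u:\sum_jj^{2a}u_j^2\le1\}$, with $a>0$ and $b\ge0$. Suppose $\sigma\le1$ and $d\ge\sigma^{-2/(2a+2b+1)}$. The root mean square minimax risk has the classical order $\sigma^{2a/(2a+2b+1)}$ [2], and by Lemma 3.10 so does $\mathfrak R$. Hence, with constants depending only on $a$ and $b$,

$$
\mathfrak C_2\asymp\sigma^{-(2b+1)/(2a+2b+1)}.
$$

### 4.2. Empirical Priors

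Following [7, §4.1], let $G=G_*$ act as $\tanh$ on each coordinate of $\mathbb R^d$. Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$, with posterior $\nu_N^y$. The bound in [7] contains the factor $\exp(2(d+|y|^2)/\sigma^2)$.

Suppose $\mu(e^{|u|^2/B^2})\le2$, which is stronger than the moment condition in [7]. By Jensen's inequality, Assumption 2(i) holds for $(\mu,\mu_N)$ with $\hat u=0$ and

$$
B_N^2=B^2\log_2\big(1+\mu_N(e^{|u|^2/B^2})\big),\qquad\mathbb EB_N^2\le B^2\log_23.
$$

Apply (3.4) with $r=1$ and $p=2$, and then the Cauchy–Schwarz inequality over the sample. For $y\sim P$ independent of the sample, we obtain

$$
\mathbb E\,\mathcal W_1(\nu^y,\nu_N^y)\le\Big(1+\frac{26B}\sigma\Big)\big(\mathbb E\,\mathcal W_2^2(\mu,\mu_N)\big)^{1/2}.
$$

### 4.3. Matérn Priors and a Fixed Truth

Let $\mu,\mu_*$ be centered Gaussian measures on a Hilbert space, with a common eigenbasis, eigenvalues $\lambda_j,\lambda_j^*$, and traces at most $V$. This covers the Matérn priors of [7, §4.2]. Let $G=G_*$ be any $L$-Lipschitz map, and put $\varsigma^2=\sum_j\big(\sqrt{\lambda_j}-\sqrt{\lambda_j^*}\big)^2$.

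Couple the priors through their Karhunen–Loève coefficients. Minkowski's inequality and (2.1) give $\big\|\,\|u-v\|\,\big\|_{L^k(\pi)}\le\sqrt k\,\varsigma$ for $k\ge2$. Jensen's inequality gives Assumption 2(i) with $\hat u=0$ and $B^2=3V$. By (3.7),

$$
\mathbb E_Q\mathcal W_1(\nu^y,\nu_*^y)\le e\sqrt r\,\Big(1+\frac{49\,rL\sqrt V}\sigma\Big)\varsigma,\qquad r\le2+\frac{\mu(|y^\dagger-G|^2)}{2\sigma^2}.
$$

For every fixed truth, the constant thus grows at most polynomially as $\sigma\to0$.

## 5. Conclusion

The inverse square of the evidence in [7] overstates the sensitivity of the posterior. For bounded costs and $L^p$ perturbations, the optimal exponent is $1/p$, $0$ or $1/(p-1)$, according to how the data arise. For data drawn from a linear Gaussian model, sensitivity is bounded by the minimax risk measured in units of the noise.

Two questions remain. The upper bound of Theorem 3.9 holds for every convex set and every bounded linear map, but we have proved the matching lower bound only in the three stated cases. The fixed-truth bounds are proved only for Gaussian noise.
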